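\documentclass[a4paper,runningheads]{llncs}
\usepackage{times,amssymb,amsmath,enumitem}

\newcommand{\DLR}{\textsl{DL-Lite}_{\mathcal R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\nm}{\mathsf{n}}
\newcommand{\dev}{\mathit{dev}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\EndEx}{\mbox{}~\hfill$\Diamond$}
\setitemize{label=--,leftmargin=*}
\setenumerate{leftmargin=*}

\title{A Decidable TBox Dichotomy for Path Queries\\
on $\DLR$ with Justifiable Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Decidable TBox Dichotomy for Justifiable Exceptions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Justifiable exceptions make $\DLR$ intractable in data complexity.
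Bozzato, Eiter and Serafini asked how far existential restrictions are
compatible with tractability, and how to reason with exceptions on unnamed
individuals. We classify all defeasible TBoxes without reflexivity, placing no
bound on the number of unnamed exceptions. Queries are unions of conjunctive
two-way regular path queries, and ABoxes consist of strict positive and negative
assertions. We assume unique names and that infinitely many standard names stay
free of exceptions. For each TBox, either every consistent ABox has a universal
justified model and every query is answered in polynomial time, or some query is
co-NP-hard. The first case holds exactly when the TBox never requires reasoning
by cases, and this property is decidable. The polynomial case contains
PTime-complete instance queries. If the TBox is existentially acyclic or its role
axioms are strict, the same dichotomy holds for unions of conjunctive queries,
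without the assumption on standard names.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A defeasible axiom states what normally holds while tolerating deviant
individuals. Under the semantics of \emph{justifiable exceptions}~\cite{BES18},
such an axiom is overridden only where its violation is provable. Bozzato, Eiter
and Serafini~\cite{BES19} applied this semantics to the description logic (DL)
$\DLR$~\cite{CGLLR07}. They showed that entailment is co-NP-hard in data
complexity, observed that it is tractable without existential restrictions, and
asked how much of these can be admitted. They also raised the problem of
exceptions on unnamed individuals. Their journal paper~\cite{BES22} treats it
under safety conditions that bound the number of such individuals.

Without these conditions, a justified model can have infinitely many exceptions.
Moreover, whether an exception is justified depends on which witnesses of
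existential restrictions coincide, possibly far away from the data. In this paper
we locate the boundary of tractability in this setting. We work at the level of
TBoxes, as proposed for classical DLs in~\cite{LW17}: a TBox counts as tractable
if every query is tractable in data complexity. Queries are unions of conjunctive
two-way regular path queries. ABoxes are strict and may contain negative
assertions. As in~\cite{BES19}, reflexivity is excluded. We assume unique names
and that infinitely many standard names are not involved in exceptions.

\smallskip\noindent
We obtain the following results.
\begin{itemize}
\item In Section~\ref{sec:dkb} we define \emph{convex} TBoxes, under which a
disjunction of queries is entailed only if one disjunct is. These are the TBoxes
that never require reasoning by cases.
\item In Section~\ref{sec:mat} we show that for a convex TBox every consistent
ABox has a universal justified model. A deterministic procedure computes a
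representation of it in time polynomial in the ABox.
\item In Section~\ref{sec:complexity} we show that every other TBox has a
co-NP-hard query, and that convexity is decidable. The polynomial bound is
optimal. If the TBox is existentially acyclic or its role axioms are strict, the
hard query is a union of conjunctive queries and the assumption on standard names
can be dropped.
\end{itemize}
All results also hold with conjunctions on the left of concept inclusions.

\section{Preliminaries}
\label{sec:prelims}

\noindent\textbf{Description logics.}
A \emph{role} is a role name or its inverse. A \emph{basic concept} is a concept
name or $\exists R$ for a role $R$. We consider the concept and role axioms
\[
B_1\sqcap\dots\sqcap B_n\sqsubseteq B,\quad
B_1\sqcap\dots\sqcap B_n\sqsubseteq\bot,\quad
R\sqsubseteq S,\quad \mathrm{Dis}(R,S),\quad \mathrm{Irr}(R),
\]
where $n\geq1$ and $B,B_i$ are basic concepts. In $\DLR$ the concept axioms are
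$B_1\sqsubseteq B$ and $B_1\sqcap B_2\sqsubseteq\bot$. We read an inverse axiom
as two separate role inclusions.

The domain is a countably infinite set $\Delta$ of standard names, and
individuals are elements of $\Delta$. \emph{Atoms} have the form $B(x)$ or
$R(x,y)$, where $R^-(y,x)$ is identified with $R(x,y)$. An \emph{interpretation}
is a set of atoms that contains $\exists R(x)$ iff it contains some $R(x,y)$.
An \emph{instance} of an axiom at an element or a pair has atoms as premises and
at most one atom as conclusion. A set of atoms \emph{violates} the instance if it
contains the premises and no conclusion; otherwise the instance \emph{holds}.

An \emph{ABox} $\A$ is a finite set of literals, each of which \emph{asserts} or
\emph{denies} an atom. It comes with a finite set $\ind(\A)$ of individuals that
includes all elements it mentions. An atom is \emph{frozen} if it is asserted or
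denied.

\smallskip\noindent\textbf{Queries.}
A \emph{query} is a finite disjunction of existentially closed conjunctions of
atoms $B(u)$ and $E(u,v)$. Here $u,v$ are variables or individuals, and $E$ is a
regular expression over roles, to be matched by a path from $u$ to $v$. If every
$E$ is a single role, the query is a \emph{union of conjunctive queries (UCQ)}.
We write $I\to J$ if some homomorphism from $I$ to $J$ fixes the individuals.
Queries are preserved by such homomorphisms. For a fixed set of axioms and a
fixed query, classical entailment from an ABox is in PTime~\cite{ORS11}, and in
$\mathrm{AC}^0$ for UCQs~\cite{ACKZ09}.

\section{Defeasible TBoxes and Reasoning by Cases}
\label{sec:dkb}

\noindent\textbf{Syntax and semantics.}
A \emph{defeasible TBox} $\T$ consists of a finite set $\T_s$ of \emph{strict}
axioms and finitely many \emph{defaults} $\D(\alpha)$, where $\alpha$ is a concept
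or role axiom. We fix $\T$ throughout. The \emph{exceptions} of a set $P$ of
atoms are the instances of defaults that it violates. They form the set
$\chi(P)$. Directly from the definition,
\begin{equation}\label{eq:sandwich}
P\subseteq Q\subseteq P'\ \text{ and }\ \chi(P')\subseteq\chi(P)
\quad\text{imply}\quad \chi(P')\subseteq\chi(Q).
\end{equation}

\begin{definition}[justified model]\label{def:model}
A \emph{model} of $\A$ is an interpretation $I$ that satisfies $\T_s$ and $\A$
and in which infinitely many elements occur in no exception. It is
\emph{justified} if no model $J$ of $\A$ has $\chi(J)\subsetneq\chi(I)$. We write
$\A\models q$ if all justified models of $\A$ satisfy $q$. We call $\A$
\emph{consistent} if it has a model.
\end{definition}

Apart from the supply of unexceptional elements, this is the semantics
of~\cite{BES19,BES22}. There, the CAS-models with clashing assumptions $\chi$ are
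the interpretations $I$ that satisfy the strict part and have
$\chi(I)\subseteq\chi$. Justification requires each member of $\chi$ to have a
clashing set that is true in all of them. A clashing set implies that the
instance is violated, and the premises with the negated conclusion form a
clashing set. So justification says that all these $I$ have $\chi(I)=\chi$, which
is minimality. The supply condition holds whenever $\chi$ is finite, and it also
permits infinite $\chi$.

Concept and role names outside $\T$ have no influence on justification. Unless we
say otherwise, we therefore use only the names of $\T$.

\begin{definition}[convexity]
$\T$ is \emph{convex} if $\A\models q_1\vee q_2$ implies $\A\models q_1$ or
$\A\models q_2$, for all ABoxes $\A$ and queries $q_1,q_2$. A justified model $U$
of $\A$ is \emph{universal} if $U\to N$ for every justified model $N$ of $\A$.
\end{definition}

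\begin{example}\label{ex:cases}
A single default can force a case distinction. Consider the axioms
\[
\mi{Prof}\sqsubseteq\exists\mi{teaches},\qquad
\D(\exists\mi{teaches}^-\sqsubseteq\mi{Graded})
\]
and the ABox $\{\mi{Prof}(a),\mi{teaches}(b,c),\neg\mi{Graded}(c)\}$. The only
exception of a justified model is at $c$. Hence $a$ teaches $c$ or teaches
something graded, but neither alternative is entailed.

The TBox $\{\D(R\sqsubseteq S)\}$ is not convex either. Every justified model of
the ABox $\{\exists R(a),\neg\exists S(a),\exists R^-(b)\}$ has exactly one
exception, on a pair $(a,y)$. So $R(a,b)\vee\exists S^-(b)$ is entailed, although
neither disjunct is. \EndEx
\end{example}

\noindent\textbf{Pre-models.}
Let $\st(S)$ be the closure of $\{S\}$ under the strict role inclusions, and
$\nm(S)$ its closure under the strict and defeasible ones. Here $R\sqsubseteq R'$
also acts as $R^-\sqsubseteq R'^-$. Roles $S,S'$ are \emph{equivalent} if
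$\st(S)=\st(S')$. For a set $e$ of roles, put $e^-=\{R^-\mid R\in e\}$ and
$\exists e=\{\exists R\mid R\in e\}$. For a set $t$ of basic concepts, $\cl(t)$ is
its closure under the strict concept inclusions and under passing from
$\exists R$ to $\exists\st(R)$. A \emph{type} is a set $t=\cl(t)$ whose
conjunction is satisfiable w.r.t.\ $\T_s$. We write $t_e=\cl(\exists e^-)$.

For a set $P$ of atoms, let $P(x)=\{B\mid B(x)\in P\}$, and call
$P(x,y)=\{R\mid R(x,y)\in P\}$ the \emph{link} from $x$ to $y$. We call $P$ a
\emph{pre-model} if it satisfies the strict role axioms, every $P(x)$ is a type,
and $\exists P(x,y)\subseteq P(x)$ for all $x,y$. Thus a pre-model may lack
witnesses. For consistent $\A$, let $P_\A$ be the least pre-model on $\ind(\A)$
that satisfies $\A$.

We can supply witnesses for any chosen atoms $\exists R(x)$ of a pre-model by
\emph{padding}. Add new elements $w_{R,i}$ of type $t_{\st(R)}$, for all
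satisfiable $\exists R$ and $i\in\mathbb Z_3$. Link $w_{R,i}$ to $w_{S,i+1}$ by
$\st(S)$ for every $\exists S$ in its type. For each chosen atom, link $x$ to
$w_{R,0}$ by $\st(R)$. Padding all such atoms of $P_\A$ gives a model with
finitely many exceptions. Hence every consistent ABox has a justified model.

\begin{definition}[demands]
A role $S$ is a \emph{demand} of a type $t$ if $\exists S\in t$ and every $S'$
with $\exists S'\in t$ and $S\in\st(S')$ is equivalent to $S$. A role $S$ is
\emph{cheap} in $t$ if $\exists\nm(S)\subseteq t$, the set $t_{\nm(S)}$ is a type,
and the link $\nm(S)$ between two distinct elements violates no strict or
defeasible role axiom. In a pre-model $P$, a demand of $P(x)$ is \emph{pending}
at $x$ if it lies in no link $P(x,y)$. It is \emph{open} if it is pending and not
cheap in $P(x)$. We call $P$ \emph{closed} if it has no open demands.
\end{definition}

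A pre-model without pending demands is an interpretation. If $S$ is cheap in $t$,
so are all roles in $\nm(S)$. If $S$ lies in a link $P(x,y)$ that carries no
exception, then this link includes $\nm(S)$ and $S$ is cheap in $P(x)$. Hence
\emph{deleting links without exceptions preserves closedness}, a fact we use
repeatedly.

The \emph{children} of a link $e$ are the demands of $t_e$ outside $e^-$, with
one fixed representative for each equivalence class. To \emph{attach the tree of
$e$} at $x$, we add a new element $y$ of type $t_e$ with link $e$ from $x$, and
recursively attach at $y$ the tree of $\st(S)$ for each child $S$ of $e$.
Everything below the first link of a tree is thus forced by $\T_s$. New elements
are always chosen so that infinitely many standard names remain unused.

\smallskip\noindent\textbf{Witness safety.}
In the first TBox of Example~\ref{ex:cases}, an exceptional element can serve as
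a witness at no cost. The next condition ensures that nothing is gained by this.

\begin{definition}[witness safety]
$\T$ is \emph{witness safe} if, whenever $S$ is a cheap demand of some type, no
default is violated by the type $t_{\nm(S)}$ or by a link $\st(S')$ for a child
$S'$ of $\nm(S)$.
\end{definition}

Our lower bounds all have the following form. We say that $\T$ has
\emph{independent choices} if there are queries $q_0,q_1(v),q_2(v)$, the last two
with a free variable, and ABoxes $\A_V$ computable in polynomial time from finite
sets $V$ of individuals, such that:
\begin{enumerate}[label=(\alph*)]
\item every justified model of $\A_V$ that refutes $q_0$ satisfies
$q_1(v)\vee q_2(v)$ for all $v\in V$;
\item for every $c:V\to\{1,2\}$, some justified model of $\A_V$ refutes $q_0$ and
all $q_{3-c(v)}(v)$.
\end{enumerate}
These queries and ABoxes may use names outside $\T$.

\begin{lemma}\label{lem:unsafe}
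If $\T$ is not witness safe, then it is not convex, even for UCQs, and it has
independent choices given by UCQs.
\end{lemma}
\begin{proof}
Let the condition fail for the cheap demand $S$ of $t$, and let $e=\nm(S)$. Take
elements $V\cup\{a\}$ of type $t$ and $b_1,b_2$ of type $t_e$, with links $e$ from
$a$ to $b_1$ and $b_2$. Pad the demands not equivalent to $S$ at $V\cup\{a\}$, and
the children of $e$ at $b_1,b_2$. Let $\A_V$ freeze all atoms over these elements
accordingly, except $R(v,b_i)$ for $R\in e$ and $v\in V$.

Adding the link $e$ from each $v$ to $b_{c(v)}$ gives a model $I_c$. Its
exceptions consist of frozen atoms, so they occur in every model. Hence $I_c$ is
justified, and no justified model has any further exception.

Let the UCQ $\varphi(y)$ say that $y$ is in a basic concept outside $t_e$, or has
a link containing a child $S'$ of $e$ and a role outside $\st(S')$. In a justified
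model, $v$ has an $S$-successor $y$, which is $b_1$, $b_2$ or unnamed. If $y$ is
unnamed, it occurs in no exception. Its type then includes $t_e$, and
$\varphi(y)$ holds by the choice of $S$. In $I_c$, the only $S$-successor of $v$
is $b_{c(v)}$, which refutes $\varphi$. So we may take the empty disjunction as
$q_0$, and
\[
q_1(v)=S(v,b_1),\qquad q_2(v)=S(v,b_2)\vee\exists y\,(S(v,y)\wedge\varphi(y)).
\]
The case $|V|=1$ refutes convexity. \qed
\end{proof}

For a closed pre-model $P$, let $\widehat P$ result from attaching the tree of
$\nm(S)$ for every pending demand $S$, up to equivalence.

\begin{lemma}\label{lem:safe}
Let $\T$ be witness safe.
\begin{enumerate}[label=(\roman*)]
\item For closed $P$ we have $\chi(\widehat P)=\chi(P)$. A model $N$ of $\A$ is
justified iff no closed pre-model $P$ satisfying $\A$ has
$\chi(P)\subsetneq\chi(N)$.
\end{enumerate}
Let moreover $\A$ consist of ABoxes $\A_1,\dots,\A_k$ with disjoint sets of
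individuals, and of denials of role atoms between different parts.
\begin{enumerate}[label=(\roman*),start=2]
\item A disjoint union of justified models of the $\A_i$ is a justified model of
$\A$.
\item Let $N$ be a justified model of $\A$ in which no path joins individuals of
different parts. Then its restriction to the elements reachable from
$\ind(\A_i)$ is a justified model of $\A_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S$ be a cheap demand and $S'$ a child of $\nm(S)$. As $\st(S')$ violates
no default, $\st(S')=\nm(S')$ and $S'$ is again a cheap demand. By induction the
attached trees have no exceptions. If $\chi(P)\subseteq\chi(N)$, we can make room
for them by renaming unnamed elements that occur in no exception, so
$\widehat P$ is a model. Conversely, every model is closed.

(ii) Take a model of $\A$ whose exceptions are among those of the union. Its
links between different summands carry no exception. Deleting them leaves a
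closed pre-model for each $\A_i$, so by (i) no exception is missing.

(iii) Let $C$ be the set of reachable elements. If a model $J$ of $\A_i$ had fewer
exceptions than $N|_C$, then $J|_C\cup N|_{\Delta\setminus C}$ would be closed,
satisfy $\A$, and have fewer exceptions than $N$. \qed
\end{proof}

\section{Materialization for Convex TBoxes}
\label{sec:mat}

A missing witness for an open demand costs an exception. We therefore minimize
open demands together with exceptions. Let $\xi(P)$ consist of $\chi(P)$ and the
pairs $(S,x)$ such that $S$ is open at $x$. In this section $\A$ is consistent.

\begin{definition}[improvement]
An \emph{improvement} of $\A$ is a pre-model $P$ on $\ind(\A)$ that satisfies $\A$
and has $\xi(P)\subseteq\xi(P_\A)$. It is \emph{optimal} if $\xi(P)$ is minimal
among improvements and $P$ is inclusion-minimal among improvements with this
value of $\xi$.
\end{definition}

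Let $U(P)$ arise from $P$ by attaching, for every pending demand $S$ up to
equivalence, the tree of $\nm(S)$ if $S$ is cheap and the tree of $\st(S)$ if $S$
is open. Let $q_P$ be the conjunctive query that states the atoms of $P$ and, for
each cheap pending demand $S$ at $x$, that some link from $x$ includes $\nm(S)$.
The rest of $U(P)$ is forced by $\T_s$. So for every interpretation $N$ satisfying
$\T_s$,
\begin{equation}\label{eq:hom}
U(P)\to N\quad\text{iff}\quad N\text{ satisfies }q_P .
\end{equation}

\noindent\textbf{Materialization process.}
For distinct individuals $x,y$, an \emph{upgrade} of $(x,y)$ is a link obtained
from $P_\A(x,y)$ by applying a sequence of strict or defeasible role inclusions.
It must satisfy the strict role axioms and the literals of $\A$ on this pair, and
have only exceptions in $\chi(P_\A)$. A \emph{profile} of $x$ is a pre-model on
$\{x\}$, that is, a type and a loop. It must include the atoms of $P_\A$ over
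$\{x\}$, satisfy the literals of $\A$ over $\{x\}$, and have only exceptions in
$\chi(P_\A)$. A profile \emph{accepts} a link $e$ if its type includes
$\exists e$. The following procedure is a form of arc consistency~\cite{Mac77}.
\begin{enumerate}
\item For all $x\neq y$, let $G(x,y)$ be the set of upgrades of $(x,y)$.
\item Call a profile of $x$ \emph{viable} if each demand of its type is cheap in
that type, is open at $x$ in $P_\A$, lies in its loop, or lies in some
$e\in G(x,z)$ that it accepts. While some $e\in G(x,y)$ is accepted by no viable
profile of $x$, remove $e$ from $G(x,y)$ and $e^-$ from $G(y,x)$.
\item Put $M_\A(x,y)=\bigcup G(x,y)$. For each $x$, consider the viable profiles
that accept all $M_\A(x,y)$. Select one that, with these links, minimizes the part
of $\xi$ at $x$ and is inclusion-minimal subject to this. Break ties by a fixed
order. \emph{Fail} if there is no such profile or some $M_\A(x,y)$ is not an
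upgrade.
\end{enumerate}
For fixed $\T$ this takes polynomial time. On success, the links and the selected
profiles form an improvement $M_\A$, and we put $U_\A=U(M_\A)$. Two facts hold for
every $\T$.
\begin{enumerate}[label=(F\arabic*)]
\item Let $e$ be an upgrade of $(x,y)$. A link of a pre-model that includes
$P_\A(x,y)$ and has only exceptions of $e$ includes $e$. Indeed, the inclusions
applied to obtain $e$ hold in $e$, and hence in that link.
\item If all links of an improvement between distinct individuals are upgrades,
none of them is removed. Indeed, its profiles are viable as long as these links
are present.
\end{enumerate}

\noindent\textbf{Correctness.}
The main step is to show that an optimal improvement unfolds into a justified
model, although the unfolding may have infinitely many exceptions. We fold the
trees into a finite structure that is fine enough to record a given competitor.
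Convexity then yields a justified model onto which the competitor can be copied.

\begin{proposition}\label{prop:univ}
Let $\T$ be convex and $L$ an optimal improvement of $\A$. Then $U(L)$ is a
universal justified model of $\A$. Consequently $L$ is unique, every improvement
$P$ has $\xi(L)\subseteq\xi(P)$, and $\xi(L)=\xi(P)$ implies $L\subseteq P$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:unsafe}, $\T$ is witness safe. We start with an observation.
\begin{itemize}[label=$(*)$]
\item Let $Q$ be a closed pre-model satisfying $\A$, and $P$ its restriction to
$\ind(\A)$. Suppose that each link of $Q$ from an individual $x$ to a
non-individual has no exception or is included in $\st(S)$ for some $S$ open at
$x$ in $L$. Then every open demand of $P$ is open in $L$.
\end{itemize}
Indeed, a demand $S'$ open at $x$ in $P$ must lie in such a set $\st(S)$. Since
$\exists S(x)\in P_\A\subseteq P$, the roles $S'$ and $S$ are equivalent.

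Let $F$ be $L$ with only the trees for its open demands attached. Then $F$ is
closed and $\widehat F=U(L)$. Let $J$ be a closed pre-model that satisfies $\A$
and has $\chi(J)\subseteq\chi(F)$. After deleting links without exceptions, we may
assume that $J$ uses only elements of $F$, and has links only between individuals
and along tree edges. Fix $d\geq1$.

\smallskip\noindent\emph{Step 1: an automaton.}
Each tree node $v$ of $F$ was created for a role $S_v$, with link $\st(S_v)$ from
its parent. The \emph{key} of $v$ consists of $S_v$, its depth modulo $3$, the
type $J(v)$, and the link of $J$ from its parent. For each key occurring at depth
greater than $d$, select one representative node of depth greater than $d$.

The \emph{states} are the individuals, the nodes of depth at most $d$, and the
representatives. For each state $u$ and each tree node $v$ with parent $u$ there
is a transition labelled $S_v$. It leads from $u$ to $v$ if $v$ has depth at most
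$d$, and otherwise to the representative of its key. We discard states not
reachable from an individual. Let the query $r_u(z)$ say that, for some individual
$x$, a path from $x$ to $z$ spells a word that takes the automaton from $x$ to
$u$. Let $\dev$ be the disjunction of all atoms over $\ind(\A)$ outside $L$ and of
the existential closures of
\begin{itemize}
\item $r_u(z)\wedge B(z)$, for $B\notin F(u)$;
\item $r_u(z)\wedge S(z,z')\wedge R(z,z')$, for a transition labelled $S$ from $u$
and $R\notin\st(S)$;
\item $r_u(z)\wedge r_{u'}(z)$, for $u\neq u'$.
\end{itemize}

\noindent\emph{Step 2: $\A\not\models\dev$.}
Extend $L$ to a finite pre-model $F'$ on the states. Each new element keeps its
type from $F$, and each transition labelled $S$ becomes a link $\st(S)$. Depths
modulo $3$ prevent new loops and opposite transitions, so $F'$ is well defined. It
is closed, and its new elements have no pending demands. Let $\A'$ extend $\A$ by
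freezing, as in $F'$, all atoms over the states that mention a new element. We
leave unspecified only the atoms of $F'$ that link an old individual to a new one.

We claim that $\widehat{F'}$ is a justified model of $\A'$. Take a model of $\A'$
with exceptions in $\chi(F')$. Its restriction $Q$ to the states is closed. Let
$P=Q|_{\ind(\A)}$. By $(*)$ we have $\xi(P)\subseteq\xi(L)$, so $\xi(P)=\xi(L)$.
Thus each demand $S$ open at $x$ in $L$ is witnessed in $Q$ by a new element. Only
the link created for $S$ admits it, so this link is $\st(S)$. Hence
$\chi(Q)=\chi(F')$, which proves the claim.

For a transition labelled $S$ from $u$, its target is the only $S$-successor of
$u$ in $\widehat{F'}$. This holds because $S$ is an open demand at $u$ in $L$, or
a child of $\st(S_u)$, which is the value of every transition link entering $u$.
So $r_u(z)$ holds only for $z=u$, and $\widehat{F'}$ refutes $\dev$.

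By Lemma~\ref{lem:safe}(ii), $\A'$ also does not entail that a path joins an old
and a new individual. By convexity, one justified model of $\A'$ refutes both this
query and $\dev$. Lemma~\ref{lem:safe}(iii) extracts from it a justified model of
$\A$ that refutes $\dev$.

\smallskip\noindent\emph{Step 3: $U(L)$ is justified.}
Let $N$ be any justified model of $\A$ that refutes $\dev$, and let $X_u$ be the
set of elements satisfying $r_u$ in $N$. These sets are disjoint, and $X_x=\{x\}$
for individuals $x$. For every other state $u$, the elements of $X_u$ have exactly
the type $F(u)$. For a transition labelled $S$ from $u$ to $v$, each $z\in X_u$ has
an $S$-successor. All its $S$-successors lie in $X_v$ and are reached by the link
$\st(S)$. In particular, no $X_u$ is empty.

Define $J_N$ on $\bigcup_u X_u$ as follows. It agrees with $J$ on the individuals,
and the elements of $X_u$ get the type $J(u)$. Each of the $S$-edges into $X_v$
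just described gets the link that leads to $v$ from its parent in $J$. An element
of $X_u$ then has the same type and the same nonempty links as $u$ has in $J$. So
$J_N$ is a closed pre-model satisfying $\A$.

We have $\chi(J_N)\subseteq\chi(N)$. On the individuals,
$P_\A\subseteq N|_{\ind(\A)}\subseteq L$ and~\eqref{eq:sandwich} give
$\chi(L)\subseteq\chi(N)$. On the remaining types and links, $N$ agrees with $F$.
As $N$ is justified, we conclude $\chi(J_N)=\chi(N)$. Now every exception of $F$
within depth $d$ has a copy in $N$, hence in $J_N$, and so belongs to $\chi(J)$.
Since $d$ was arbitrary, $\chi(J)=\chi(F)$. By Lemma~\ref{lem:safe}(i), $U(L)$ is
justified.

\smallskip\noindent\emph{Step 4: $U(L)$ is universal.}
Apply Steps 1--3 with $J=F$. For every justified $N$ that refutes $\dev$, we get
$\chi(N)=\chi(F_N)$. So every link of $N$ that has an exception and leads from an
individual $x$ to a non-individual is $\st(S)$ for some $S$ open at $x$ in $L$.
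By $(*)$, the restriction $P\subseteq L$ of $N$ to $\ind(\A)$ has
$\xi(P)\subseteq\xi(L)$. Thus $P=L$. A cheap pending demand $S'$ of $L$ lies in
none of these links $\st(S)$. Its witness in $N$ is therefore reached by a link
without exception, which includes $\nm(S')$. We have shown
$\A\models\dev\vee q_L$. Convexity and Step~2 give $\A\models q_L$, and
universality follows from~\eqref{eq:hom}.

Finally, $L$ is the set of entailed atoms over $\ind(\A)$, so it is unique. The
remaining claims follow since there are only finitely many improvements. \qed
\end{proof}

We now apply this proposition to auxiliary ABoxes. Let $e\subseteq e'$ be links.
A \emph{pendant $[e,e']$ at $x$} is a new individual $y$ of type $t_{e'}$, with
all its demands padded. On $(x,y)$ the roles in $e$ are asserted and those outside
$e'$ are denied. All other atoms over individuals that mention $y$ or a padding
element are frozen.

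\begin{proposition}\label{prop:proc}
If $\T$ is convex, the procedure succeeds and $M_\A$ is the optimal improvement
$L$ of $\A$.
\end{proposition}
\begin{proof}
We first show that the links $L(x,y)$ with $x\neq y$ are upgrades. Let $H(x,y)$ be
the closure of $P_\A(x,y)$ under the instances of role inclusions that hold in
$L$. By this choice and~\eqref{eq:sandwich}, it has the same exceptions as
$L(x,y)$, so it is an upgrade. Fix $x$, and consider the ABox that freezes the
atoms over $\{x\}$ as in $L$ and has two pendants $[H(x,y),L(x,y)]$ for each
$y\neq x$. All pre-models on its individuals that satisfy it have at least the
exceptions of $L$ on these links and the open demands of $L$ at $x$. So we obtain
an improvement with least $\xi$ by giving the first pendants their upper value and
the second their lower value, and another one by doing the reverse. By
Proposition~\ref{prop:univ}, the optimal improvement is included in both. Hence
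the lower values open no further demand at $x$. Replacing every $L(x,y)$ by
$H(x,y)$ thus preserves $\xi(L)$, and optimality gives $L(x,y)=H(x,y)$.

Next let $G$ be the family at the end of step~2. By (F2), $G(x,y)$ contains
$P_\A(x,y)$ and $L(x,y)$. Consider the ABox with the literals of $\A$ over $\{x\}$
and a pendant $[P_\A(x,y),e]$ for each $y$ and $e\in G(x,y)$. Its least pre-model
has the same profile and open demands at $x$ as $P_\A$. Each $e$ is accepted by a
viable profile. This profile, with the upper value on all pendants where it
accepts that value and the lower value elsewhere, is an improvement. By
Proposition~\ref{prop:univ} and (F1), the optimal improvement has the upper value
on \emph{all} pendants. Its profile $p_x$ is therefore viable and accepts all
$M_\A(x,y)$.

Now freeze $x$ and $y$ to $p_x$ and $p_y$, with a frozen padding of all their
demands. On $(x,y)$ assert $P_\A(x,y)$ and deny the roles outside $M_\A(x,y)$.
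Each $e\in G(x,y)$ yields an improvement of this ABox. By (F1) the optimal one has
the link $M_\A(x,y)$, which is thus an upgrade. So the procedure succeeds.

Proposition~\ref{prop:univ} and (F1) give $M_\A(x,y)\subseteq L(x,y)$, and the
converse holds as $L(x,y)\in G(x,y)$. The profile of $L$ at $x$ is then a
candidate in step~3. Substituting another candidate for it yields an improvement,
so by Proposition~\ref{prop:univ} it is the one selected. \qed
\end{proof}

A TBox under which every consistent ABox has a universal justified model is
clearly convex. Together with the two propositions this gives:

\begin{theorem}\label{thm:univ}
$\T$ is convex iff every consistent ABox $\A$ has a universal justified model.
In this case the procedure succeeds on $\A$, and $U_\A$ is such a model.
\end{theorem}

\section{Complexity of Reasoning Problems}
\label{sec:complexity}

We first classify the data complexity of deciding $\A\models q$, in the sense of
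Definition~\ref{def:model}. Here queries and ABoxes may use names outside $\T$.

\begin{theorem}\label{thm:dich}
If $\T$ is convex, entailment of every query is in PTime in data complexity.
Otherwise, entailment of some query is co-NP-hard in data complexity.
\end{theorem}
\begin{proof}
Let $\T$ be convex. Consistency of $\A$ is classical consistency with $\T_s$. For
consistent $\A$, compute $M_\A$, and read $q_{M_\A}$ as an ABox $\A^*$ by turning
its variables into new individuals. Then $U_\A$ is a classical model of $\T_s$ and
$\A^*$ that maps into all others. By Theorem~\ref{thm:univ}, $\A\models q$ iff
$\T_s$ and $\A^*$ classically entail $q$. Assertions on names outside $\T$ are
simply copied to $\A^*$.

Let $\T$ not be convex. We show that it has independent choices. By
Lemma~\ref{lem:unsafe} we may assume that it is witness safe. Choose $\A$ and
$p_1,p_2$ with $\A\models p_1\vee p_2$, and justified models $N_i$ that refute
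$p_{3-i}$. We may assume $\ind(\A)\neq\emptyset$. The ABox $\A_V$ has a disjoint
copy of $\A$ for each $v\in V$. For each $a\in\ind(\A)$, a fresh role leads from
$v$ to its copy of $a$. Another fresh role joins any two distinct members of $V$.

Let $q_0$ say that a path over the roles of $\T$ joins individuals of two
different copies. Let $q_i(v)$ be $p_i$ with its individuals replaced by their
copies for $v$, and with all variables required to be reachable from that copy
over the roles of $\T$. By means of the fresh roles, these queries do not depend
on $V$. Condition~(a) follows from Lemma~\ref{lem:safe}(iii). For~(b), take the
disjoint union of copies of the $N_{c(v)}$, interpret the fresh roles as asserted,
and apply Lemma~\ref{lem:safe}(ii).

It remains to reduce from 2-colourability of 3-uniform hypergraphs, which is
NP-complete~\cite{Lov73}. Given a hypergraph on $V$, add to $\A_V$ an individual
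for each hyperedge, connected to its vertices by three fresh roles. Let $q$ say
that $q_0$ holds or that, for some $i\in\{1,2\}$, all three vertices of a
hyperedge satisfy $q_i$. By (a), a justified model that refutes $q$ yields a
proper colouring. By (b), a proper colouring yields such a model. \qed
\end{proof}

Classical $\DLR$ answers instance queries in $\mathrm{AC}^0$. This is lost even
for convex TBoxes.

\begin{proposition}\label{prop:ptime}
There is a convex $\DLR$ TBox with a PTime-complete instance query.
\end{proposition}
\begin{proof}
Take, for $i=1,2$, the axioms
\[
S_i\sqsubseteq R_i,\quad C\equiv\exists S_i,\quad C\equiv\exists S_i^-,\quad
\D(R_i\sqsubseteq S_i),\quad \D(\mathrm{Dis}(R_i,R_i)).
\]
Every $R_i$-atom is an exception, so no role is cheap. Let $\A$ be consistent, and
let $X_0=\{x\mid C(x)\in P_\A\}$. Call an atom $R_i(x,y)\in P_\A$ \emph{usable} if
$S_i(x,y)$ is not denied. Let $X$ be the largest set of individuals such that each
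$x\in X\setminus X_0$ has no denied basic concept and has, for both $i$, an
outgoing and an incoming usable $R_i$-atom within $X$. Let $P$ extend $P_\A$ by all
basic concepts on $X$, and by $S_i(x,y)$ for all usable $R_i(x,y)$ within $X$.

Adding $P$ to a model gives a model without new exceptions, and each added
$S_i$-atom removes one. So every justified model includes $P$, and $U(P)$ maps
into it.

Now let $J$ be a model with $\chi(J)\subseteq\chi(U(P))$. It has only $R_i$-atoms
of $U(P)$, and keeps $S_i$ on them wherever $U(P)$ has it. The trees at
individuals outside $X$ are single leaves. A leaf occurs in just one $R_i$-atom,
so it is not in $C$ in $J$. By maximality of $X$, neither is any individual
outside $X$. Hence $J\subseteq U(P)$. Also $P\subseteq J$, and each tree edge is
the only witness of its demand, so $J=U(P)$. Thus $U(P)$ is a universal justified
model, the TBox is convex, and $\A\models C(x)$ iff $x\in X$.

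Given a monotone circuit of fan-in two, take its gates and a further element $h$
as individuals. Assert $C$ for $h$ and the true inputs, and $R_1(h,g),R_2(h,g)$
for all gates $g$. Link an AND gate to its $i$-th argument by $R_i$, and an OR gate
to both arguments by both roles. Then $X$ consists of $h$ and the true gates.
\qed
\end{proof}

For two classes of TBoxes, regular paths and the supply of unexceptional elements
are both unnecessary. Form a graph on basic concepts from the strict and
defeasible inclusions. It has edges $B_i\to B$ for each
$B_1\sqcap\dots\sqcap B_n\sqsubseteq B$, and edges $\exists R\to\exists S$ and
$\exists R^-\to\exists S^-$ for each $R\sqsubseteq S$. A role $R$ \emph{generates}
$S$ if some path from $\exists R^-$ to $\exists S$ ends with an edge of the first
kind. We call $\T$ \emph{existentially acyclic} if this relation has no cycle. For
sets $X,Y$ of basic concepts, a type is \emph{best for $(X,Y)$} if it includes
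$X$, avoids $Y$, and violates a minimal set of defaults among such types.

\begin{theorem}\label{thm:ucq}
Let $\T$ be existentially acyclic or have only strict role axioms. Then the hard
query in Theorem~\ref{thm:dich} can be chosen to be a UCQ, and the dichotomy also
holds if models need not have infinitely many unexceptional elements.

If all role axioms are strict, then $\T$ is convex iff it is witness safe and
every nonempty set of best types for a pair $(X,Y)$ has a least member. In this
case every UCQ is in $\mathrm{AC}^0$.
\end{theorem}
\begin{proof}
Let the role axioms be strict. Lemma~\ref{lem:unsafe} does not use the supply
condition, so assume that $\T$ is witness safe. All demands are cheap, and all
pre-models are closed. For an individual $x$, consider the pair of $P_\A(x)$ and
the concepts denied for $x$. Any choice of best types for these pairs, with the
links of $P_\A$, extends to a model without further exceptions. So, with or
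without the supply condition, the justified models are those that have best types
at the individuals and no exceptions elsewhere.

If least best types always exist, choosing them gives a universal justified model.
They are first-order definable from $\A$, which gives the $\mathrm{AC}^0$ bound.
Otherwise, let $t$ be an inclusion-minimal best type for a pair $(X,Y)$ with no
least one. Assert $X$ and deny $Y$ for each $v\in V$. The UCQs
$q_1(v)=\bigwedge_{B\in t}B(v)$ and $q_2(v)=\bigvee_{B\notin t}B(v)$ give
independent choices and refute convexity.

Now let $\T$ be existentially acyclic, with $r$ roles including inverses. Let $N$
satisfy $\T_s$ and $\A$. Close the asserted atoms under the instances of
inclusions that hold in $N$ and under passing from $R(x,y)$ to $\exists R(x)$.
Whenever $\exists S(x)$ is asserted or concluded by a concept inclusion, call it a
\emph{request} and add one witness $S(x,y)$ from $N$. By induction, each concept
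derived at a non-individual $y$ is reachable in the graph from $\exists R^-$, for
an earlier request $\exists R(x)$ with witness $y$. So the role of a request at
$y$ is generated by the role of such an earlier request. We obtain a finite model
$N'\subseteq N$ within distance $r$ of $\ind(\A)$, with
$\chi(N')\subseteq\chi(N)$.

Thus minimal exception sets are finite, and the supply condition is vacuous.
Next, in Lemma~\ref{lem:safe}(iii) suppose only that no path of length at most
$2r$ joins different parts. The submodels $N'$ for the parts are then disjoint,
and their union is justified, so each of them is justified. Finally, a child of
$\st(S)$ is equivalent to a role generated by $S$, so the automaton in
Proposition~\ref{prop:univ} reads words of length at most $r$. Hence all paths
introduced in the proofs of Proposition~\ref{prop:univ} and
Theorem~\ref{thm:dich} can be bounded. The first proof then shows that convexity
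for UCQs implies convexity. The second turns a failure of convexity for UCQs into
a hard UCQ. \qed
\end{proof}

For instance, both TBoxes of Example~\ref{ex:cases} have a co-NP-hard UCQ, while
the department TBox of~\cite[Example~1]{BES19} meets the criterion for
$\mathrm{AC}^0$.

We turn to recognizing the tractable TBoxes in general. Convexity quantifies over
all ABoxes, their possibly infinite models, and the competitors of these models.
We reduce it to conditions on $U_\A$ and a test on ABoxes of bounded size.

\begin{theorem}\label{thm:dec}
It is decidable whether a defeasible TBox is convex.
\end{theorem}
\begin{proof}
\emph{Local ABoxes.}
Let $N$ be a closed pre-model satisfying an ABox $\B$, and let $x\in\ind(\B)$.
The \emph{kind} of an element $y\neq x$ consists of the literals of $\B$ on
$(x,y)$, the link $N(x,y)$, the type $N(y)$, the set
$\rho(y)=\bigcup_{z\neq x}N(y,z)$, and a \emph{tag}. The tag is a set of roles,
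empty unless specified. The \emph{local ABox} $\Sc$ has $x$ and one representative
$y$ of each kind, with the literals of $\B$ over $\{x\}$ and on the pairs $(x,y)$.
Each $y$ has type $N(y)$ and is padded for the roles in $\rho(y)$. Apart from the
atoms over $\{x\}$ and the links $(x,y)$, all atoms are frozen accordingly. The
number of individuals of $\Sc$ is at most some $\kappa$ computable from $\T$.

A closed pre-model on $\ind(\Sc)$ that satisfies $\Sc$ can be \emph{lifted}: in
$N$, replace the atoms over $\{x\}$, and replace each link $(x,y)$ by the link to
the representative of $y$. The result satisfies $\B$. It is closed, since $x$ and
each $y$ have the same witnessed roles as their counterparts. Lifting preserves
inclusion and strict inclusion of exception sets, and $N$ itself is the lift of a
closed pre-model $N_\Sc$.

\smallskip\noindent\emph{The criterion.}
We claim that $\T$ is convex iff the following hold.
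\begin{enumerate}[label=(C\arabic*)]
\item $\T$ is witness safe.
\item For every consistent $\A$, the procedure succeeds and $U_\A$ is justified.
\item $U_\A\to U_{\A'}$ whenever $\A'$ is consistent and extends $\A$ by
conclusions of instances of defaults whose premises lie in $P_\A$.
\item $U_\A\to\widehat N$ whenever $|\ind(\A)|\leq\kappa$ and $N$ has a minimal
exception set among the closed pre-models on $\ind(\A)$ that satisfy $\A$.
\end{enumerate}
Let $\T$ be convex. Lemma~\ref{lem:unsafe} and Theorem~\ref{thm:univ} give (C1)
and (C2). In (C3), a model of $\A$ with exceptions in $\chi(U_{\A'})$ contains the
added conclusions, so $U_{\A'}$ is a justified model of $\A$. In (C4),
$\widehat N$ is justified, since any competitor restricts to a closed pre-model on
$\ind(\A)$. Both conditions now follow from universality.

Conversely, assume (C1)--(C4), and let $N$ be a justified model of $\A$. By
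Theorem~\ref{thm:univ} it suffices to show $U_\A\to N$.

\smallskip\noindent\emph{Links.}
We first show $M_\A(x,y)\subseteq N(x,y)$ for distinct individuals $x,y$. Let $\B$
extend $\A$ by a pendant $[P_\A(x,y),M_\A(x,y)]$ at $x$ for every such ordered
pair. Extend $N$ by these pendants, on new elements and with their lower values.
We modify this closed pre-model step by step. To \emph{treat} $x$, tag each
$y\in\ind(\A)\setminus\{x\}$ with $M_\A(x,y)$ and form the local ABox $\Sc$ of the
current pre-model. Choose a closed pre-model as in (C4) whose exceptions are among
those of the current local one, and lift it. This creates no exception and changes
no type other than that of $x$. By (C4), the chosen pre-model includes $M_\Sc$.

Take the profile of $M_\A$ at $x$, the upper values on the representatives of the
pendants at $x$, and the values of $P_\Sc$ elsewhere. This is an improvement of
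$\Sc$ whose links are upgrades. By (F2), every treatment of $x$ therefore gives its
pendants their upper values. Treat each individual of $\A$ once. From then on, the
type of each $y$ includes $\exists M_\A(y,x)$ for all $x\neq y$. So the improvement
above can also use the links $M_\A(x,y)$ to the representatives of the individuals
$y$. Treat each individual again. By (F2), every link $(x,y)$ now includes
$M_\A(x,y)$.

The pendants are thus no longer needed as witnesses. Deleting them and their
padding leaves a closed pre-model $N'$ that satisfies $\A$ and has
$\chi(N')\subseteq\chi(N)$. Hence $\chi(N')=\chi(N)$. The inclusions applied to
obtain $M_\A(x,y)$ hold in $N'$, so they hold in $N$, and
$M_\A(x,y)\subseteq N(x,y)$.

\smallskip\noindent\emph{Profiles.}
Repeatedly extend $\A$ by the conclusions of those instances of defaults that hold
in $N$ and have their premises in $P_\A$. This terminates, and $N$ remains a
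justified model. By (C3) it suffices to show $U_\A\to N$ for the final ABox $\A$.
For it, the only upgrade of $(x,y)$ included in $N(x,y)$ is $P_\A(x,y)$. The
previous part, applied to this ABox, gives $M_\A(x,y)=P_\A(x,y)$.

Fix an individual $x$, form the local ABox $\Sc$ for $\A$ and $N$, and in addition
deny on each $(x,y)$ the roles outside $N(x,y)$. Since $N$ is justified, lifting
shows that $N_\Sc$ is minimal as required in (C4). No pair $(x,y)$ has a proper
upgrade in $\Sc$. So step~3 selects the same profile at $x$ for $\Sc$ as for $\A$,
with the same pending demands. As $N$ is an interpretation, $x$ has no pending
demand in $N_\Sc$, and $\widehat{N_\Sc}$ adds no link at $x$. By (C4), $N$ includes
the selected profile and has a link from $x$ including $\nm(S)$ for each cheap
pending demand $S$. Thus $N$ satisfies $q_{M_\A}$, and $U_\A\to N$
by~\eqref{eq:hom}.

\smallskip\noindent\emph{Deciding the criterion.}
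Conditions (C1) and (C4) are finite checks, the latter by~\eqref{eq:hom}. For the
others we use the theorem of B\'ar\'any and Boja\'nczyk that finite satisfiability
of guarded fixpoint logic is decidable~\cite{BB12}.

Encode an ABox as a finite structure, with unary predicates for the literals over
one individual and irreflexive binary predicates for the literals on pairs. A pair
without literals has only the empty upgrade, so the binary predicates can serve as
guards. There are finitely many types, links and profiles. Hence $P_\A$ and the
consistency of $\A$ are definable by guarded formulas. The relations
``$e\in G(x,y)$'' at the end of step~2 form a simultaneous greatest fixpoint of
guarded conditions that are positive in them. So failure of the procedure, and the
links and profiles of $M_\A$, are definable in guarded fixpoint logic. With a
second set of predicates for $\A'$, a counterexample to (C3) is definable as well:
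by~\eqref{eq:hom} it concerns one individual and its links.

It remains to express that $U_\A$ is not justified. As in
Proposition~\ref{prop:univ}, this means that a closed pre-model $J$ satisfying
$\A$ has strictly fewer exceptions. We may assume that $J$ has links only on loops
at individuals, on guarded pairs, and along the trees of open demands. Represent
$J$ on the individuals by further predicates. A tree of $\st(S)$ matters only
through its first link in $J$ and a bit that tells whether $J$ saves an exception
in it. Record both by unary predicates at its root. Such a record is admissible if
the tree has a labelling with this link and bit that is closed at all tree nodes
and has no new exception. This is a monadic second-order property of a regular
tree, so it is decidable by Rabin's theorem~\cite{Rab69}. Given the admissible
records, all remaining conditions on $J$ are guarded. Thus the existence of a
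counterexample to (C2) or (C3) is an instance of finite satisfiability. \qed
\end{proof}

\section{Discussion and Conclusion}

\noindent\textbf{Related works.}
The semantics and the questions studied here are due to Bozzato, Eiter and
Serafini~\cite{BES18,BES19,BES22}. Their journal paper gives worst-case bounds and
answer set encodings for knowledge bases with no or boundedly many unnamed
individuals in exceptions.

The analysis of individual TBoxes, and the principle that a failure of the
disjunction property causes co-NP-hardness, come from Lutz and Wolter~\cite{LW17}.
The closest earlier result is the dichotomy of Lutz, Seylan and
Wolter~\cite{LSW19} for \textsl{DL-Lite} TBoxes with closed predicates, which are
either first-order rewritable or co-NP-hard. A closed predicate has a finite
extension fixed by the data. Exception sets are instead chosen by minimization and
can be infinite, and Proposition~\ref{prop:ptime} shows that the tractable side is
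different. Testing a TBox on star-shaped ABoxes is an idea used for classical
ontologies by Hernich et al.~\cite{HLPW20}.

The worst-case complexity of circumscription in \textsl{DL-Lite} is studied
in~\cite{BFS11,LMN23}, and reasoning over minimal models is undecidable already in
$\mathcal{EL}$~\cite{DMOS25}. The defaults $\D(A\sqsubseteq\bot)$ and
$\D(\mathrm{Dis}(R,R))$ minimize $A$ and $R$. So, under our assumptions on the
domain and the ABoxes, Theorems~\ref{thm:dich} and~\ref{thm:dec} also classify
circumscribed TBoxes in which some concept and role names are minimized in
parallel and all others vary. Casini and Straccia~\cite{CS26} study tractable
query answering for defeasible \textsl{DL-Lite} under a different semantics,
rational closure.

\smallskip\noindent\textbf{Summary and future directions.}
Reasoning by cases is singled out in~\cite{BES19} as a distinguishing ability of
justifiable exceptions. In the setting of Definition~\ref{def:model}, and unless
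PTime equals NP, a TBox has an intractable path query exactly when it makes use of
this ability. The property is decidable, with no bound on unnamed exceptions. On
the tractable side, query answering reduces to a deterministic preprocessing of
the data followed by classical reasoning. In particular, defaults then contribute
only facts about named individuals and their immediate links.

We do not know whether UCQs alone admit a dichotomy for cyclic TBoxes with
defeasible role axioms, or whether the supply of unexceptional elements can be
dropped for them. Our lower bounds may use negative and existential assertions, so
restricted ABoxes could enlarge the tractable class. Finally, a non-convex TBox
can still have tractable instance queries, and we have not determined the exact
complexity of deciding convexity.

\end{document}
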